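\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\URE}{\mathrm{URE}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{The Cost of Distribution-Free Shrinkage\\ in Panels with Many Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinkage of fixed effects tuned by an unbiased risk estimate is known to be asymptotically optimal within its class under moment conditions alone. I ask what this freedom from distributional assumptions costs in sample size. With $T$ effects per unit and errors that are independent across periods, $T^{1+o(1)}$ units are necessary and sufficient to match the oracle. If the errors are only uncorrelated, the requirement is $T^{2+o(1)}$, even though their variances are known. With independent blocks of $B$ periods it is $BT^{1+o(1)}$. The lower bounds apply to every estimator, and the upper bounds need neither bounded effects nor a lower bound on the variances. The cost comes from the interaction of dependence with unequal cell sizes: in a balanced panel, a number of units that is large relative to $T$ suffices under any dependence.
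\end{abstract}

\section{Introduction}

Fixed effects are increasingly estimated at a fine level, with one effect for each teacher and year, or for each teacher and outcome. The researcher chooses the number $T$ of effects per unit, while the data dictate the number $J$ of units. It is therefore useful to know how large $J$ has to be, relative to $T$, before a shrinkage method delivers its guarantee.

Let $y_j\in\mathbf R^T$ be an unbiased estimate of the effects $\theta_j$ of unit $j$, with known variance matrix $\Sigma_j$. Kwon (2025) studies the estimators
\begin{equation}\label{eq:class}
\hat\theta_j(\mu_j,\Lambda)=\mu_j+\Lambda(\Lambda+\Sigma_j)^{-1}(y_j-\mu_j),
\end{equation}
and selects the hyperparameters by minimizing an unbiased risk estimate (URE). For fixed $T$ and $J\to\infty$, the resulting estimator performs as well as an oracle that selects them knowing $\theta$. An attraction of this result is that the distribution of the errors is left unspecified. In particular, errors within a unit may be dependent in any way that is compatible with $\Sigma_j$. Since the risk of each estimator in \eqref{eq:class} involves only two moments, one might expect this generality to be free.

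I show that it squares the required number of units. If the standardized errors are independent across periods, as they are under normality, the oracle can be matched once $J$ is slightly larger than $T$. If they are only uncorrelated, no estimator can be guaranteed to match it until $J=T^{2-o(1)}$. This remains true when the individual errors are pairwise independent coin flips and each $\Sigma_j$ is the usual diagonal matrix of inverse cell sizes. More generally, when the errors form independent blocks of $B$ periods, the required number of units is $BT^{1+o(1)}$, and the URE estimator attains it.

It is tempting to explain this by counting: $\Lambda$ has about $T^2/2$ entries and there are $JT/B$ independent blocks. That explanation is incomplete, because the same count applies to a balanced panel, where I show that $J/T\to\infty$ suffices for every $B$. What matters is how the shrinkage matrix $\Lambda(\Lambda+\Sigma_j)^{-1}$ varies with $\Sigma_j$. I construct cell sizes for which a single $\Lambda$ acts as a lookup table. It stores one vector for each of $T^{2-o(1)}$ units and retrieves it from the pattern of large and small cells of that unit. The oracle can use the table to store the effects. URE minimization can use it to store the noise, and can therefore fail even when the effects are essentially zero.

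Tuning by an unbiased risk estimate goes back at least to Li (1986); see also Kneip (1994). It was developed for heteroskedastic means by Xie et al.\ (2012, 2016), and for two-way effects by Brown et al.\ (2018) and Cheng et al.\ (2025). The number of hyperparameters is fixed in these papers. Matrix shrinkage with normal errors and a common variance is due to Efron and Morris (1972). Finite-sample oracle inequalities under normal errors are given by Bellec and Zhang (2021) and Barnhard (2026). Ghosh et al.\ (2025) obtain fast rates, allowing non-normal errors for scalar effects and treating vector effects under normality with a common variance matrix. I know of no earlier result showing that the number of units needed for \eqref{eq:class} depends on the error distribution, whether for the URE estimator or for any other.

The lower bound is the main contribution. Its combinatorial part builds on the graphs of Ruzsa and Szemer\'edi (1978), and specifically on the geometric construction of Alon et al.\ (2013).\footnote{From Alon et al.\ (2013), who build on Fox and Loh (2012), I take the use of a quadratic identity and concentration on a high-dimensional grid to bound degrees in induced subgraphs. Such graphs have been chained in layers to prove streaming lower bounds (e.g., Assadi and Raz, 2020). Here the path of each unit must be able to end almost anywhere in a layer that holds a constant fraction of all nodes, which calls for the contracting construction in Appendix \ref{app:store}.} The upper bound combines standard tools: counting sign patterns of polynomials (Warren, 1968; Goldberg and Jerrum, 1995), truncation, symmetrization and decoupling.

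\bigskip
\noindent\textbf{Notation.} I write $\|\cdot\|$ for the Euclidean or Frobenius norm, $s_1(\cdot)$ for the largest singular value, $\mathcal S_T^+$ for the positive semidefinite $T\times T$ matrices, and $e_v$ for a coordinate vector. The letter $C$ denotes an absolute constant that may change between occurrences. Logarithms are natural unless a base is shown.

\section{Sampling model and regret}

\subsection{Dependence within a unit}

The effects $\theta=(\theta_1',\dots,\theta_J')'$ are nonrandom and unrestricted. The following assumption measures the dependence that remains after the known correlation has been removed.

\begin{assumption}[Block length $B$]\label{as:err}
$y_j=\theta_j+Q_jz_j$, where $Q_j$ is a nonrandom $T\times T$ matrix and:
\emph{(i)} $\Sigma_j=Q_jQ_j'$ is nonsingular and $s_1(\Sigma_j)\le\bar\sigma^2$;
\emph{(ii)} the $z_j$ are independent, with $\E z_j=0$, $\E z_jz_j'=I_T$ and $\E z_{jt}^4\le\kappa$;
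\emph{(iii)} the entries of each $z_j$ can be partitioned into mutually independent blocks of size at most $B$.
\end{assumption}

Part (iii) is vacuous when $B=T$. For fixed $T$, Assumption 3.1 of Kwon (2025) therefore implies Assumption \ref{as:err} with $B=T$. Normal errors satisfy it with $B=1$, whatever their correlation. The estimators do not use $B$ or $Q_j$.

\begin{example}[Teacher value-added]\label{ex:tva}
Suppose $y_{jt}=\theta_{jt}+n_{jt}^{-1}\sum_{i=1}^{n_{jt}}\varepsilon_{ijt}$, where teacher $j$ has $n_{jt}$ students in year $t$. If the student-level errors are uncorrelated with variance one, then $\Sigma_j=\mathrm{diag}(1/n_{j1},\dots,1/n_{jT})$. If they are independent, $B=1$. If instead all errors of a teacher share a random scale factor, $\Sigma_j$ has the same form but one must take $B=T$.
\end{example}

\subsection{URE estimators and their regret}

The loss is $\ell(\theta,\hat\theta)=J^{-1}\|\hat\theta-\theta\|^2$ and the risk is $R(\theta,\hat\theta)=\E\ell(\theta,\hat\theta)$. The risk estimate of Kwon (2025) can be written as
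\begin{equation}\label{eq:ure}
\URE(\mu,\Lambda)=\frac1J\sum_{j=1}^J\Big(\|y_j-\hat\theta_j(\mu_j,\Lambda)\|^2+2\tr\big(\Lambda(\Lambda+\Sigma_j)^{-1}\Sigma_j\big)-\tr\Sigma_j\Big).
\end{equation}
The estimator $\hat\theta^{\URE}$ minimizes \eqref{eq:ure} over $\mathcal M\times\mathcal L\subset\mathbf R^{JT}\times\mathcal S_T^+$. Since the infimum may not be attained, I allow any measurable choice that comes within $\bar\sigma^2/J$ of it.

\begin{assumption}[Hyperparameter spaces]\label{as:hyp}
The sets $\mathcal M$ and $\mathcal L$ are nonempty and may depend on the data. They lie in nonrandom linear spaces whose dimensions sum to $d$, and $\lambda I_T\in\mathcal L$ for all $\lambda\ge0$.
\end{assumption}

This covers shrinkage toward the grand mean, toward a common location, and toward a linear function of fixed covariates. In the first two cases with $\mathcal L=\mathcal S_T^+$, one can take $d\le2T^2$. I compare an estimator with the oracle through its regret per period,
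\[
\Reg(\theta,\hat\theta):=\frac1T\Big(R(\theta,\hat\theta)-\E\inf_{(\mu,\Lambda)\in\mathcal M\times\mathcal L}\ell(\theta,\hat\theta(\mu,\Lambda))\Big).
\]
On this scale the unshrunk estimator has risk at most $\bar\sigma^2$. Regret of order $\bar\sigma^2$ is thus a first-order failure.

\section{How many units are sufficient}

\begin{theorem}[Regret of URE estimators]\label{thm:upper}
Suppose Assumptions \ref{as:err} and \ref{as:hyp} hold. Then, for all $J$, $T$ and $\theta$,
\[
\text{\emph{(i)}}\qquad \Reg(\theta,\hat\theta^{\URE})\le C\bar\sigma^2\left(\frac{\kappa Bd\log(2JT)}{JT}\right)^{1/4}.
\]
If in addition $\Sigma_1=\dots=\Sigma_J$, and $\mu_1=\dots=\mu_J$ for all $\mu\in\mathcal M$, then for every $B$,
\[
\text{\emph{(ii)}}\qquad \Reg(\theta,\hat\theta^{\URE})\le C\bar\sigma^2(\kappa T/J)^{1/2}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

For fixed $T$, part (i) gives the optimality conclusion of Kwon (2025) without bounded effects and without a lower bound on the eigenvalues of $\Sigma_j$. The URE need not be uniformly close to the loss in this generality, and $s_1(\Lambda(\Lambda+\Sigma_j)^{-1})$ can be arbitrarily large. The proof uses instead that both the URE minimizer and the oracle have residuals of moderate size.

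With $\Lambda$ unrestricted, the regret vanishes when $J/(BT\log 2T)\to\infty$. Restrictions on $\Lambda$ reduce this requirement: for Toeplitz matrices $d\le2T$, and $J/(B\log 2T)\to\infty$ is enough. Part (ii) shows that $B$ plays no role in a balanced panel. This suggests that the factor $B$ in part (i) might be an artifact of the proof. The next section shows that it is not.

\section{How many units are necessary}

\subsection{A lower bound for all estimators}

Throughout this section $\mathcal L=\mathcal S_T^+$ and $0\in\mathcal M$. A \emph{sign design} with cell sizes $1$ and $N$ is an instance of Example \ref{ex:tva} in which $n_{jt}\in\{1,N\}$ and the $\varepsilon_{ijt}$ are pairwise independent, each equal to $\pm1$ with equal probability. Define
\[
\Reg^*(\theta,\hat\theta):=\frac1T\Big(R(\theta,\hat\theta)-\inf_{\Lambda\in\mathcal S_T^+}R(\theta,\hat\theta(0,\Lambda))\Big)\le\Reg(\theta,\hat\theta).
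\]
The oracle in $\Reg^*$ does not see the realized errors, so lower bounds on $\Reg^*$ are the stronger statements.

\begin{theorem}[Cost of dependence]\label{thm:lower}
There are absolute constants $C$ and $M_0$ with the following property. Let $1\le B\le T$, let $M:=\min\{T,N^{1/10}\}\ge M_0$, and suppose
\[
J\le B\,M^{1-C/\log\log M}.
\]
Then there is a sign design with cell sizes $1$ and $N$, satisfying Assumption \ref{as:err} with block length $B$, $\bar\sigma=1$ and $\kappa=3$, in which:
\begin{itemize}
\item[\emph{(i)}] every estimator $\hat\theta$ has $\Reg^*(\theta,\hat\theta)\ge1/40$ for some $\theta$ with $\max_j\|\theta_j\|^2\le T$;
\item[\emph{(ii)}] $R(\theta,\hat\theta^{\URE})\ge T/1200$ for some $\theta$ with $\max_j\|\theta_j\|^2\le T/M$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendices \ref{app:store} and \ref{app:lower}.\end{proof}

The estimator in part (i) may be nonlinear and may use the exact error distribution. Part (ii) shows that the difficulty is not only that the oracle is a demanding benchmark. At the $\theta$ in question, reporting zero for every effect has risk at most $T/M$. This is the choice $(\mu,\Lambda)=(0,0)$, and URE minimization does much worse. Taking $N=T^{10}$ and combining the two theorems gives the exact exponent.

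\begin{corollary}\label{cor}
Let $J=\lceil T^\alpha\rceil$ and $B=\lceil T^\beta\rceil$, with $\alpha>0$ and $\beta\in[0,1]$, and let $\mathcal M$ consist of common locations. Consider the supremum of $\Reg$ over all $\theta$ and all models that satisfy Assumption \ref{as:err} with $\bar\sigma=1$ and $\kappa=3$. If $\alpha>1+\beta$, this supremum tends to zero for $\hat\theta^{\URE}$ as $T\to\infty$. If $\alpha<1+\beta$, it is at least $1/40$ for every estimator once $T$ is large.
\end{corollary}

Any polynomial imbalance already changes the exponent. With $B=T$ and $N=\lceil T^\gamma\rceil$ for $0<\gamma\le10$, Theorem \ref{thm:lower} requires $T^{1+\gamma/10-o(1)}$ units.

\subsection{Shrinkage as a lookup table}

I describe the construction for $B=T$. On a constant fraction of the periods, called the targets, the error vector is a random column of a Hadamard matrix. The effect vector is an independent draw from the same distribution. The data then reveal two columns but not which of them is the effect, so the best possible estimate is $y_j/2$ and its risk is of order $T$.

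The oracle takes $\Lambda=FF'$, which corresponds to a factor model. There is one factor for each node of a directed graph, and the factors in the last layer of the graph load on the Hadamard columns. Each node also has two auxiliary periods, and each unit has a large cell in exactly one of them. A large cell in the first forces the estimated factor to be zero. A large cell in the second forces it to equal the sum of its predecessors. The cell sizes of unit $j$ thus switch on a set of nodes, and the shrinkage estimator propagates a signal from a starting node through that set.

The oracle writes into the graph one path per unit, ending at the column that equals its effect. It remains to choose the sets of nodes, before the effects are drawn, so that the signal of one unit does not stray onto the path of another. Lemma \ref{lem:store} shows that this is possible for almost all of $T^{2-o(1)}$ units, which is nearly the number of available edges.

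\subsection{Bounded cell sizes}

Theorem \ref{thm:lower} yields a diverging ratio $J/T$ only when $N$ grows. Dependence is costly even when all variances lie between $1/25$ and $1$.

\begin{theorem}[Bounded variance ratios]\label{thm:bounded}
There is an absolute constant $T_0$ such that the following holds for $T\ge T_0$, $N\ge25$ and $J\le(T\log T)/100$. In some sign design with cell sizes $1$ and $N$, satisfying Assumption \ref{as:err} with $B=T$, $\bar\sigma=1$ and $\kappa=3$, every estimator has $\Reg^*(\theta,\hat\theta)\ge1/100$ for some $\theta$ with $\max_{j,t}|\theta_{jt}|\le1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:bounded}.\end{proof}

Hence $J/T\to\infty$, which suffices in a balanced panel, does not suffice when cells contain either one or twenty-five students.

\begin{remark}[Scope]
For a fixed bound on the variance ratio and $B=T$, I have not determined the required number of units; the results place it between the orders $T\log T$ and $T^2\log T$. I also do not claim that the power $1/4$ in Theorem \ref{thm:upper} is the best possible. Finally, the constant $M_0$ is very large. The lower bounds delimit what moment conditions can guarantee as $T$ grows, and do not predict failure in a panel with a handful of periods.
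\end{remark}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alon, N., A. Moitra, and B. Sudakov (2013). Nearly complete graphs decomposable into large induced matchings and their applications. \emph{Journal of the European Mathematical Society} 15. arXiv:1111.0253.

Assadi, S. and R. Raz (2020). Near-quadratic lower bounds for two-pass graph streaming algorithms. \emph{Proceedings of FOCS}.

Barnhard, H. (2026). Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49.

Brown, L. D., G. Mukherjee, and A. Weinstein (2018). Empirical Bayes estimates for a two-way cross-classified model. \emph{Annals of Statistics} 46.

Cheng, X., S. C. Ho, and F. Schorfheide (2025). Optimal estimation of two-way effects under limited mobility. arXiv:2506.21987.

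Efron, B. and C. Morris (1972). Empirical Bayes on vector observations: An extension of Stein's method. \emph{Biometrika} 59.

Fox, J. and P.-S. Loh (2012). On a problem of Erd\H{o}s and Rothschild on edges in triangles. \emph{Combinatorica} 32.

Ghosh, S., N. Ignatiadis, F. Koehler, and A. Lee (2025). Stein's unbiased risk estimate and Hyv\"arinen's score matching. arXiv:2502.20123.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.

Kneip, A. (1994). Ordered linear smoothers. \emph{Annals of Statistics} 22.

Kwon, S. (2025). Optimal shrinkage estimation of fixed effects in linear panel data models. arXiv:2308.12485, version of September 2025.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Annals of Statistics} 14.

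Pollack, R. and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I} 316.

Ruzsa, I. Z. and E. Szemer\'edi (1978). Triple systems with no six points carrying three triangles. \emph{Colloquia Mathematica Societatis J\'anos Bolyai} 18.

Shalev-Shwartz, S., O. Shamir, N. Srebro, and K. Sridharan (2009). Stochastic convex optimization. \emph{Proceedings of COLT}.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133.

Xie, X., S. C. Kou, and L. D. Brown (2012). SURE estimates for a heteroscedastic hierarchical model. \emph{Journal of the American Statistical Association} 107.

Xie, X., S. C. Kou, and L. D. Brown (2016). Optimal shrinkage estimation of mean parameters in family of distributions with quadratic variance. \emph{Annals of Statistics} 44.
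\par}

\appendix
\section{Proof of main results}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Rescale so that $\bar\sigma=1$, and let $n=JT$. Stack the data as $y=\theta+Qz$, where $Q$ and $\Sigma=QQ'$ are block diagonal. For $\Lambda\in\mathcal S_T^+$ define
\[
A=\Sigma(I_J\otimes\Lambda+\Sigma)^{-1},\qquad G=Q'AQ.
\]
Since $0\le Q'(I_J\otimes\Lambda+\Sigma)^{-1}Q\le I_n$ and $s_1(Q)\le1$, I have $s_1(AQ)\le1$ and $s_1(G)\le1$. Suprema over $(\mu,\Lambda)$ below are taken over the nonrandom linear spaces of Assumption \ref{as:hyp}, subject to $\Lambda\in\mathcal S_T^+$. A supremum over an empty set is zero.

Index the independent blocks of $z$ by $i$, and write $a_i$ for the corresponding block of $a\in\mathbf R^n$. Let the $\xi_i$ be independent random signs and let $\xi a$ have blocks $\xi_ia_i$. For $x\in\mathbf R^n$, let $\mathcal U(x)$ be the set of unit vectors of the form $Q'A(tx-\mu)$ as $t\in\mathbf R$, $\mu$ and $\Lambda$ vary. Put $h=d\log(2n)$.

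\begin{lemma}\label{lem:max}
For all nonrandom $a,x\in\mathbf R^n$,
\[
\E\sup_{u\in\mathcal U(x)}(u'(\xi a))^2\le C\Big(h\sum\nolimits_i\|a_i\|^4\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
I use the following result of Warren (1968), in the form given by Pollack and Roy (1993). If $m\ge p$, then $m$ polynomials of degree at most $D$ in $p$ real variables take at most $(8eDm/p)^p$ sign patterns in $\{-,0,+\}^m$.

By Cramer's rule, the coordinates of $Q'A(tx-\mu)$ are ratios $f_1/f_0,\dots,f_n/f_0$ of polynomials of degree at most $n$ in $d+1\le3n^2$ variables, with $f_0=\det(I_J\otimes\Lambda+\Sigma)>0$. Consider the at most $3n^2$ polynomials $nf_s-lf_0$ with $1\le s\le n$ and integer $|l|\le n$. Two elements of $\mathcal U(x)$ with the same sign pattern differ by at most $1/n$ in each coordinate. Hence $\mathcal U(x)$ contains an $n^{-1/2}$-net with at most $(24en^3)^{d+1}\le e^{Ch}$ points.

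Fix $c>0$ and write $a=a^-+a^+$, where $a^-$ keeps the blocks of norm at most $c$. Then $\|a^+\|^2\le c^{-2}\sum_i\|a_i\|^4$ and $\|a^-\|^2\le nc^2$. For a unit vector $u$, the variable $u'(\xi a^-)$ is sub-Gaussian with variance proxy $\sum_i(u_i'a_i^-)^2\le c^2$. The expected maximum of its square over the net is therefore at most $Cc^2h$. Moving from $u$ to the net changes the variable by at most $c$. The left-hand side of the lemma is thus at most $C(c^2h+c^{-2}\sum_i\|a_i\|^4)$, and optimizing over $c$ gives the claim.
\end{proof}

\noindent\emph{Reduction to two suprema.} Let $r=A(y-\mu)$, so that $\hat\theta(\mu,\Lambda)=y-r$, and let $\beta=Q'A(\theta-\mu)$. Then $J\,\URE=\tr\Sigma-2\tr G+\|r\|^2$ and $J\ell=\|Qz-r\|^2$, so
\begin{equation}\label{eq:diff}
J(\URE-\ell)=\tr\Sigma-\|Qz\|^2+2z'\beta+2(z'Gz-\tr G).
\end{equation}
Taking $\Lambda=\lambda I_T$ with $\lambda\to\infty$ shows that $\inf J\,\URE\le\tr\Sigma$ and $\inf J\ell\le\|Qz\|^2$ over $\mathcal M\times\mathcal L$. At the URE choice, therefore, $\|r\|^2\le2\tr G+1\le3n$. The infimum of the loss can be restricted to points with $J\ell\le\|Qz\|^2+1$, where $\|r\|\le2\|z\|+1$. Since $\beta=Q'(r-AQz)$, in both cases $\|\beta\|\le3\|z\|+2\sqrt n$. Define
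\[
\Psi_1=\sup_{u\in\mathcal U(\theta)}|u'z|,\qquad\Psi_2=\sup_\Lambda|z'Gz-\tr G|.
\]
Apply \eqref{eq:diff} at the URE choice and at any point of the restricted set, and subtract. Since $\E(3\|z\|+2\sqrt n)^2\le25n$, Cauchy--Schwarz gives
\begin{equation}\label{eq:basic}
n\,\Reg(\theta,\hat\theta^{\URE})\le1+20\sqrt n\,(\E\Psi_1^2)^{1/2}+4\E\Psi_2.
\end{equation}

\noindent\emph{Part (i).} Assumption \ref{as:err} implies $\sum_i\E\|z_i\|^4\le\kappa Bn$. Put $\rho=(\kappa Bnh)^{1/4}$. For a set $I$ of blocks, let $z_I$ equal $z$ on $I$ and zero elsewhere. Symmetrization, Lemma \ref{lem:max} and Jensen's inequality give, for nonrandom $x$ and $I$,
\begin{equation}\label{eq:lin}
\E\sup_{u\in\mathcal U(x)}(u'z_I)^2\le4\E\sup_{u\in\mathcal U(x)}(u'(\xi z_I))^2\le C\rho^2.
\end{equation}
In particular $\E\Psi_1^2\le C\rho^2$.

To bound $\Psi_2$, note that $Gx$ has norm at most $\|x\|$, and is zero or a multiple of an element of $\mathcal U(Qx)$. Let $I$ contain each block independently with probability $1/2$. The off-diagonal part of the quadratic form is
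\[
\sum_{i\ne i'}z_i'G_{ii'}z_{i'}=4\E_I\,z_I'Gz_{I^c}.
\]
Conditioning on $I$ and $z_{I^c}$ and applying \eqref{eq:lin} with $x=Qz_{I^c}$ bounds its expected absolute supremum by $C\rho\sqrt n$.

By symmetrization, the expected absolute supremum of the diagonal part $\sum_i(z_i'G_{ii}z_i-\tr G_{ii})$ is at most $2\E\sup_\Lambda|\sum_i\xi_iz_i'G_{ii}z_i|$. With a second family $\zeta$ of independent signs,
\[
\sum_i\xi_iz_i'G_{ii}z_i=\E_\zeta\,(\xi\zeta z)'G(\zeta z).
\]
The signs $\xi_i\zeta_i$ are independent of $(\zeta,z)$. Conditioning on $(\zeta,z)$ and applying Lemma \ref{lem:max} with $a=z$ and $x=Q(\zeta z)$ gives the bound
\[
C\E\Big[\|z\|\Big(h\sum\nolimits_i\|z_i\|^4\Big)^{1/4}\Big]\le C\rho\sqrt n.
\]
Hence \eqref{eq:basic} yields $\Reg\le C\rho/\sqrt n$, which is part (i).

\medskip
\noindent\emph{Part (ii).} The linear space containing $\mathcal M$ can now be taken to consist of common locations. The vectors $A(t\theta-\mu)$ then have the form $(A_0\theta_j+c)_{j\le J}$ for a $T\times T$ matrix $A_0$ and $c\in\mathbf R^T$. Thus $\mathcal U(\theta)$ lies in a nonrandom subspace of dimension at most $2T^2$, and $\E\Psi_1^2\le2T^2$.

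Let $\tilde z_j=\Sigma_1^{-1/2}Q_jz_j$, an orthogonal transformation of $z_j$. Then $z'Gz-\tr G=\tr(G_0\sum_j(\tilde z_j\tilde z_j'-I_T))$, where $G_0=\Sigma_1^{3/2}(\Lambda+\Sigma_1)^{-1}\Sigma_1^{1/2}$ satisfies $s_1(G_0)\le1$. Therefore
\[
\E\Psi_2\le\sqrt T\Big(\sum\nolimits_j\E\|z_j\|^4\Big)^{1/2}\le(\kappa JT^3)^{1/2}.
\]
Substituting into \eqref{eq:basic} proves part (ii). \qed

\subsection{A storage lemma}\label{app:store}

In this subsection and the next, $o(1)$ refers to $M\to\infty$, uniformly in the other parameters, and $M$ is assumed to be large.

Let $q=4^k$ be the largest power of four not exceeding $(\log M)^{1/8}$, and let $w=q^m$ be the largest power of $q$ not exceeding $M/4$. Then $kq^4/m=o(1)$. Let $b$ be the largest power of two not exceeding $\min\{B+1,T/4\}$, so that $b\ge\max\{2,B/8\}$. Put $W=\max\{b,w\}\le T/4$ and $L=W/b\le w$. Since $w\ge M/(4q)$ and $512^m=w^{9/(2k)}$, the hypothesis of Theorem \ref{thm:lower}, with $C$ large enough, implies
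\begin{equation}\label{eq:J}
J\le bw/512^m.
\end{equation}

The node set $V$ is the disjoint union of the layers
\begin{align*}
V_l&=\{1,\dots,W/w\}\times\{0,\dots,q/2-1\}^m,\qquad l=-1,0,\dots,k-1,\\
V_k&=\{1,\dots,W/w\}\times\{0,\dots,q-1\}^m.
\end{align*}
Thus $|V_k|=W$ and $|V|=(1+o(1))W$. I call the first component of a node $v$ its copy index, and write $\bar v$ for the second. Partition $V_k$ into $L$ groups of size $b$. Each unit has $L$ \emph{labels}, one in each group. The labels are independent and uniformly distributed within their groups.

\begin{lemma}\label{lem:store}
There are nonrandom nodes $a_j\in V_{-1}$ and nonrandom sets $U_j\subset V$ containing $a_j$ with the following property. Let $D_j$ be the diagonal projection onto the coordinates in $U_j$. For every value of the labels there are $\Gamma\in\{0,1\}^{V\times V}$ and $\chi_1,\dots,\chi_J\in\{0,1\}^V$ such that, for all $j$:
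\begin{itemize}
\item[\emph{(a)}] $(I-D_j\Gamma)\chi_j=e_{a_j}$ and $\|\chi_j\|^2\le(k+2)L$;
\item[\emph{(b)}] $s_1(\Gamma)\le2w$, and $I-D_j\Gamma$ is invertible with $s_1((I-D_j\Gamma)^{-1})\le5w^3$;
\item[\emph{(c)}] on $V_k$, $\chi_j$ is the indicator of a subset of the labels of unit $j$.
\end{itemize}
Moreover, the expected fraction of the $JL$ labels that are omitted in \emph{(c)} is $o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: paths.} Independently of each other and of the labels, draw $a_j$ uniformly from $V_{-1}$ and $\tau_{j1},\dots,\tau_{jk}$ uniformly from $\{0,\dots,q-1\}^m$. To each label $v_k$ of unit $j$ attach the path $(v_{-1},v_0,\dots,v_k)$ defined as follows. Set $v_{-1}=a_j$, give $v_0,\dots,v_{k-1}$ the copy index of $v_k$, and set
\[
\bar v_{l-1}=\lfloor(\bar v_l+\tau_{jl})/4\rfloor,\qquad l=k,\dots,1,
\]
coordinate by coordinate. On the paths of a given unit, each node outside $V_{-1}$ has a unique predecessor. Iterating the recursion gives $\bar v_0=\lfloor(\bar v_k+\sum_l4^{k-l}\tau_{jl})/q\rfloor$. Hence
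\[
\bar v_0\in\mathcal C_j:=\Big\lfloor\sum\nolimits_l4^{k-l}\tau_{jl}/q\Big\rfloor+\{0,1\}^m.
\]

A \emph{random path} of unit $j$ is the path of a uniformly chosen group. Its endpoint is uniform on $V_k$. For any fixed nodes $v\in V_l$ and $u\in V_{l-1}$, and any fixed vectors $\tau$ and $x$,
\begin{equation}\label{eq:prob}
P(v_l=v)\le\frac{4^m}W,\qquad P(v_{l-1}=u,\ \tau_{jl}=\tau)\le\frac{16^m}{wW},\qquad P(x\in\mathcal C_j)\le\frac{8^m}w.
\end{equation}
The first bound is immediate for $l\in\{-1,k\}$, and otherwise follows by conditioning on $v_{l+1}$. The second, for $l\ge1$, holds because $v_l$ is independent of $\tau_{jl}$ and at most $4^m$ values of $v_l$ are compatible with $(u,\tau)$. The third follows by conditioning on $\tau_{j2},\dots,\tau_{jk}$.

\medskip
\noindent\emph{Step 2: the sets $U_j$.} For $u,v,\tau\in\mathbf R^m$,
\begin{equation}\label{eq:id}
\|v+\tau-4u\|^2=\phi_1(u,v)+\phi_2(u,\tau)+\phi_3(v,\tau),
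\end{equation}
where $\phi_1=\|v-4u\|^2$, $\phi_2=\|\tau\|^2-8u'\tau$ and $\phi_3=2v'\tau$. For $1\le l\le k$, let $t_{il}$ equal $m$ plus the expectation of $\phi_i$ at $(u,v,\tau)=(\bar v_{l-1},\bar v_l,\tau_{jl})$ on a random path. On any path, $\bar v_l+\tau_{jl}-4\bar v_{l-1}\in\{0,1,2,3\}^m$. Hence $t_{1l}+t_{2l}+t_{3l}\le12m$.

Let $U_j\cap V_{-1}=\{a_j\}$. For $l\ge0$, let $U_j\cap V_l$ consist of the nodes $v$ that satisfy
\[
\phi_3(\bar v,\tau_{jl})\le t_{3l}\ \text{ if }l\ge1,\qquad\phi_2(\bar v,\tau_{j,l+1})\le t_{2,l+1}\ \text{ if }l<k,\qquad\bar v\in\mathcal C_j\ \text{ if }l=0.
\]
These sets do not depend on the labels. I will use that the number of $x\in\mathbf Z^m$ with $\|x\|^2\le12m$ is at most
\begin{equation}\label{eq:lattice}
e^{m/2}\Big(\sum\nolimits_{i\in\mathbf Z}e^{-i^2/24}\Big)^m\le\big(e^{1/2}(1+\sqrt{24\pi})\big)^m\le16^m.
\end{equation}

\noindent\emph{Step 3: discarding paths.} Discard a path $(v_{-1},\dots,v_k)$ of unit $j$ if one of the following occurs. The rules refer to all paths of the other units, discarded or not.
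\begin{itemize}
\item[(D1)] For some $i$ and $l\ge1$, $\phi_i$ exceeds $t_{il}$ at $(\bar v_{l-1},\bar v_l,\tau_{jl})$.
\item[(D2)] For some $j'\ne j$ and $l\ge1$, a path of $j'$ passes through $v_{l-1}$ and $\|\bar v_l+\tau_{j'l}-4\bar v_{l-1}\|^2\le12m$.
\item[(D3)] For some $j'\ne j$, $a_{j'}=a_j$ and $\bar v_0\in\mathcal C_{j'}$.
\item[(D4)] One of the nodes $v_{-1}$, $v_0$ lies on more than $w$ paths of other units.
\end{itemize}
On a random path, each $\phi_i$ is a sum of $m$ independent terms bounded by $4q^2$ in absolute value. By Chebyshev's inequality, (D1) has probability at most $48kq^4/m$. For the other rules, condition on the variables of unit $j$ and use \eqref{eq:J}, \eqref{eq:prob} and \eqref{eq:lattice}. Union bounds for (D2) and (D3), and Markov's inequality for (D4), give probabilities at most
\[
kJL\,16^m\frac{16^m}{wW}\le\frac k{2^m},\qquad J\,\frac{2^m}W\,\frac{8^m}w\le\frac1{32^m},\qquad\frac2w\,JL\,\frac{4^m}W\le\frac2{128^m}.
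\]
The expected fraction of discarded paths is therefore $o(1)$. Fix values of the $a_j$ and $\tau_{jl}$ for which its conditional expectation, over the labels, is no larger than this average.

Set $\Gamma_{vu}=1$ if $u\to v$ is an edge of a retained path, and $\Gamma_{vu}=0$ otherwise. Let $\chi_j$ be the indicator of $a_j$ together with the nodes on the retained paths of unit $j$. Part (c), the last claim of the lemma, and the bound on $\|\chi_j\|^2$ follow.

\medskip
\noindent\emph{Step 4: part (a).} By (D1), the support of $\chi_j$ lies in $U_j$. Also by (D1), every edge $u\to v$ from $V_{l-1}$ to $V_l$ with $l\ge1$ satisfies $\phi_1(\bar u,\bar v)\le t_{1l}$. For such an edge, \eqref{eq:id} shows that
\begin{equation}\label{eq:key}
u,v\in U_j\quad\Longrightarrow\quad\|\bar v+\tau_{jl}-4\bar u\|^2\le12m.
\end{equation}
Now consider any edge $u\to v$ with $\chi_j(u)=1$ and $v\in U_j$. A path of another unit that contains this edge has been discarded: by (D3) if $v\in V_0$, and by \eqref{eq:key} and (D2) otherwise. So the edge lies on a retained path of unit $j$. This means that $\chi_j(v)=1$ and that $u$ is the unique predecessor of $v$ on the paths of $j$. Conversely, every $v\ne a_j$ with $\chi_j(v)=1$ is the head of such an edge. Hence $D_j\Gamma\chi_j=\chi_j-e_{a_j}$.

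\medskip
\noindent\emph{Step 5: part (b).} A nonnegative matrix whose row and column sums are at most $c$ has $s_1\le c$. Edges that do not start in $V_{-1}$ preserve the copy index, so they give in-degrees and out-degrees at most $w$. By (D4), edges that start in $V_{-1}$ give degrees at most $w+L\le2w$. Hence $s_1(\Gamma)\le2w$.

Let $\tilde\Gamma$ omit the edges that start in $V_{-1}$. By \eqref{eq:lattice} and \eqref{eq:key}, $s_1(D_j\tilde\Gamma D_j)\le16^m$. No edge enters $V_{-1}$, and no directed path has more than $k+1$ edges. Therefore
\[
(I-D_j\Gamma)^{-1}=I+\sum_{i=0}^k(D_j\tilde\Gamma D_j)^iD_j\Gamma.
\]
Since $16^{mk}=w^2$, this matrix has $s_1\le1+4w^3\le5w^3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{The design.} I first construct a subpanel with $2|V|+L(b-1)\le4W$ periods. Each node $v$ has two auxiliary periods. Unit $j$ has cell size $N$ in the first if $v\notin U_j$, and in the second if $v\in U_j$. Each of the $L$ groups has $b-1$ target periods. All cells not yet specified have size one.

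Let $H$ be the Sylvester--Hadamard matrix of order $b$ with its constant row deleted. Its entries are $\pm1$, its rows sum to zero, and $HH'=bI_{b-1}$. Within each group, identify the nodes with the columns of $H$. On the target periods of a group, the error vector is a uniformly chosen column of $H$, independently across groups and units. Its entries are uncorrelated signs with mean zero, and hence pairwise independent. All other individual errors are independent signs.

Given the labels, define $\theta_j$ as follows. On the target periods of each group, it is the column of $H$ indexed by the label of unit $j$ in that group. In the second auxiliary period of $a_j$ it equals $\eta\sqrt b$, where $\eta=w^{-3/2}$. It is zero elsewhere.

The full panel consists of $\lfloor T/(4W)\rfloor\ge T/(8W)$ such subpanels, with independent labels and errors. Any remaining periods have cell size one, zero effects and independent errors. This is a sign design that satisfies Assumption \ref{as:err} with $\bar\sigma=1$, $\kappa=3$ and blocks of size at most $b-1\le B$. Also $\|\theta_j\|^2\le T$.

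\medskip
\noindent\emph{The oracle.} I take $\Lambda$ block diagonal across subpanels and zero on the remaining periods, so it suffices to study one subpanel. Define $F$ by its action on $x\in\mathbf R^V$. In the two auxiliary periods of $v$, $Fx$ equals $\eta x_v$ and $\eta(x-\Gamma x)_v$, respectively. On the target periods of group $g$ it equals $b^{-1/2}Hx_g$, where $x_g$ is the restriction of $x$ to that group. Let $\Lambda=FF'$.

The rows of $F$ in which unit $j$ has cell size $N$ form the square matrix $F_j=\eta(I-D_j\Gamma)$. By Lemma \ref{lem:store}(b), the auxiliary rows of $F$ have $s_1^2\le\eta^2(1+(1+2w)^2)\le10/w$, so $s_1(F)^2\le2$. Since $N\ge w^{10}$,
\begin{equation}\label{eq:cond}
s_1(FF_j^{-1})^2/N\le50w^9/N\le50/w.
\end{equation}
Put $x_j^*=\sqrt b\,\chi_j$, so that $\|x_j^*\|^2\le(k+2)W$. By Lemma \ref{lem:store}(a), $Fx_j^*$ agrees with $\theta_j$ in all cells of size $N$. If $o_j\le L$ labels of unit $j$ are omitted, Lemma \ref{lem:store}(c) gives
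\begin{equation}\label{eq:bias}
\|Fx_j^*-\theta_j\|^2\le b\,o_j+10(k+2)W/w.
\end{equation}

The shrinkage estimator is $\hat\theta_j(0,\Lambda)=F\hat x_j$, where $\hat x_j$ minimizes
\[
\Phi_j(x)=\|\Sigma_j^{-1/2}(y_j-Fx)\|^2+\|x\|^2.
\]
Therefore $N\|F_j(\hat x_j-x_j^*)\|^2\le2\Phi_j(\hat x_j)+2\Phi_j(x_j^*)\le4\Phi_j(x_j^*)$. The discrepancy in \eqref{eq:bias} occurs only in cells of size one. Thus, given the labels,
\[
\E\Phi_j(x_j^*)\le4W+\|Fx_j^*-\theta_j\|^2+\|x_j^*\|^2\le CkW.
\]
By \eqref{eq:cond}, $\E\|F(\hat x_j-x_j^*)\|^2\le CkW/w$. Combine this with \eqref{eq:bias}, average over the labels, and sum over the subpanels. Since $k/w=o(1)$,
\begin{equation}\label{eq:oracle}
\E\,\ell(\theta,\hat\theta(0,\Lambda))=o(T),
\end{equation}
where the expectation is over labels and errors, and $\Lambda$ depends only on the labels. The same argument gives \eqref{eq:oracle} if the errors in the target periods are replaced by zero.

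\medskip
\noindent\emph{Part (i).} Regard the distribution of the labels as a prior. On the target periods, the effects and the errors are independent and identically distributed, and they are independent of the data from the other periods. By symmetry, the posterior mean of the effects on the target periods is $y/2$. Its expected squared error is $1/2$ per target period. The number of target periods is at least $L(b-1)T/(8W)\ge T/16$, so every estimator has Bayes risk at least $T/32$. By \eqref{eq:oracle}, the prior average of $\Reg^*$ is at least $1/32-o(1)\ge1/40$.

\medskip
\noindent\emph{Part (ii).} Let the true effects $\theta^0$ be as above, but zero on the target periods. Then $\|\theta_j^0\|^2\le T/w^3\le T/M$. Use the columns that make up the target \emph{errors} as labels, and let $\theta$ and $\Lambda$ be constructed from these labels. The data are then equal to $\theta$ plus errors in the non-target periods only. By \eqref{eq:oracle}, $\E J^{-1}\|y-\hat\theta(0,\Lambda)\|^2$ exceeds the average total error variance of the non-target periods by at most $o(T)$. Moreover, on each subpanel,
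\[
\Lambda(\Lambda+\Sigma_j)^{-1}\Sigma_j=F(I+F'\Sigma_j^{-1}F)^{-1}F'\le N^{-1}FF_j^{-1}(FF_j^{-1})'.
\]
By \eqref{eq:cond}, the middle term of \eqref{eq:ure} is therefore $o(T)$. The target periods contribute at least $T/16$ to $\tr\Sigma_j$, so $\E\URE(0,\Lambda)\le-T/16+o(T)$.

The URE at the selected hyperparameters exceeds $\URE(0,\Lambda)$ by at most $1/J$, and its middle term is nonnegative. Writing $S=J^{-1}\sum_j\tr\Sigma_j\le T$, it follows that $\E J^{-1}\|y-\hat\theta^{\URE}\|^2\le S-T/17$. On the other hand, $\E J^{-1}\|y-\theta^0\|^2=S$. Minkowski's inequality gives
\[
R(\theta^0,\hat\theta^{\URE})^{1/2}\ge\sqrt S-\sqrt{S-T/17}\ge\sqrt T/34,
\]
and $34^2<1200$. \qed

\subsection{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}

Let $W>T/6$ be the largest power of two not exceeding $T/3$, and let $h_1,\dots,h_W$ be the columns of a Hadamard matrix of order $W$. There are $W$ target periods, with cell size one. On these periods, draw the effect and the error of each unit independently and uniformly from $\{\pm h_1,\dots,\pm h_W\}$. Unit $j$ has label $v$ if its effect is $\pm h_v$. There are also $2W$ auxiliary periods, in which the cell sizes are drawn independently, equal to $1$ with probability $1/64$ and to $N$ otherwise. Any remaining periods have cell size one. Outside the target periods, the effects are zero and the individual errors are independent signs. As in Appendix \ref{app:lower}, every estimator has Bayes risk at least $W/2$, whatever the cell sizes.

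Let $\mathcal G_v$ be the set of units with label $v$. For $v=1,\dots,W$ in turn, match $v$ to an unused auxiliary period $\pi(v)$ in which all units of $\mathcal G_v$ have cell size one, if such a period exists.\footnote{Finding a coordinate on which a small sample happens to agree is a familiar device; see Shalev-Shwartz et al.\ (2009).} At least $W$ periods are unused at each step, and the earlier steps involve only the cell sizes of other units. Given the labels, if $|\mathcal G_v|\le\frac1{12}\log_2W$, then $v$ is unmatched with probability at most $(1-W^{-1/2})^W\le e^{-\sqrt W}$. The number of other units that share the label of a given unit is binomial with mean at most $0.06\log T$, while $\frac1{12}\log_2W\ge0.12\log W$. By Chebyshev's inequality, the label of a given unit is matched with probability $1-o(1)$ as $T\to\infty$.

For matched $v$, let $f_v=W^{-1/2}h_v+\frac12e_{\pi(v)}$, with $h_v$ placed on the target periods. Take $\Lambda=\lambda\sum_vf_vf_v'$. The $f_v$ are orthogonal both in the Euclidean inner product and in the one defined by $\Sigma_j^{-1}$. As $\lambda\to\infty$, the shrinkage matrices converge, and the limiting estimator is
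\[
\sum_{v\text{ matched}}f_v\,\frac{f_v'\Sigma_j^{-1}y_j}{1+n_{j\pi(v)}/4}.
\]
Its total variance is $\sum_v5/(4+n_{j\pi(v)})$. This is at most $5W/29$ plus the number of auxiliary cells of size one of unit $j$, and the latter has expectation $W/32$. If the label $v$ of unit $j$ is matched, then $n_{j\pi(v)}=1$ and the squared bias is $W/5$. Otherwise the squared bias is $W$.

Averaged over the cell sizes and the effects, $\inf_\Lambda R(\theta,\hat\theta(0,\Lambda))$ is thus at most
\[
\big(5/29+1/32+1/5+o(1)\big)W\le0.41W.
\]
Fix cell sizes for which the average over the effects satisfies this bound. For every estimator, the prior average of $\Reg^*$ is then at least $0.09W/T>1/100$. \qed

\end{document}
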